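# THE GAUSSIAN LOG-LIKELIHOOD AT THE COST OF ONE LANCZOS QUADRATURE: SHARP MATRIX-VECTOR BOUNDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lanczos quadrature evaluates a Gaussian log-likelihood with one Krylov sequence for $z^\top S^{-1}z$ and at least one more for $\log\det S$. Suppose that the spectrum of the $n\times n$ matrix $S$ lies in a known interval $[1,\kappa]$ with $\kappa\ge2$, and that $\|z\|^2\le n$. For large $n$, a total of $q$ matrix-vector products then guarantees an error of about $n\rho^{-q}$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We determine the best possible worst-case rate, in exact arithmetic and for $n$ large in terms of $\kappa$ and $q$. Up to factors polynomial in $\kappa$ and $q$, it is $\rho^{-2q}$ for the log-likelihood, $\rho^{-5q/3}$ if its two terms are required separately, and $\rho^{-3q/2}$ for the pair $z^\top S^{-1}z$, $\mathtt{tr}(S^{-1})$. The first rate is attained by an explicit three-term recurrence, whose error we bound for every $n$. The lower bounds hold for all adaptive randomized algorithms. In particular, in this regime the log-likelihood is strictly cheaper to estimate than its two terms.

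**Key words.** Lanczos quadrature, log-determinant, Gaussian likelihood, matrix-vector complexity, lower bounds

**AMS subject classifications.** 65C05, 65D32, 65F60, 65Y20, 68Q17

## 1. Introduction

Fitting a Gaussian process requires repeated evaluation of the log-likelihood $-\frac12(L+n\log2\pi)$, where

$$L=z^\top S^{-1}z+\log\det S. \tag{1}$$

Here $z\in\mathbb R^n$ is the data vector and $S$ is a covariance matrix, often accessible only through matrix-vector products. After rescaling, we assume that the spectrum of $S$ lies in $[1,\kappa]$, and we put $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

Ubaru, Chen, and Saad [21] analyzed stochastic Lanczos quadrature (SLQ) for this problem. A Lanczos run of $m$ steps approximates a quadratic form at the rate $\rho^{-2m}$, which is twice the exponent of polynomial approximation of degree $m$. Their estimate of (1) [21, Corollary 4.6] uses one run started at $z$ and further runs started at random probe vectors. When $n$ is large, a single probe suffices. Even then, a budget of $q$ products is divided between two runs, and the guaranteed rate is $\rho^{-q}$. This paper asks whether the budget has to be divided.

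**Our contribution.** We show that the two runs can be merged, and we determine how much can be extracted from the merged run.

First, we give a three-term recurrence, driven by both $z$ and a probe, that estimates $L$ with bias of order $\rho^{-2q}$ from $q$ products (Theorem 4.3). The quadratic term needs no products of its own. This result holds for every $n$ and any number of probes. When one probe suffices, it halves the leading term in the worst-case number of products.

Second, we find the optimal tradeoff between the errors $\varepsilon_1n$ in $z^\top S^{-1}z$ and $\varepsilon_2n$ in $\log\det S$. Assume $\kappa\ge2$, $\|z\|^2\le n$, and $n$ large in terms of $\kappa$ and $q$. Up to factors polynomial in $\kappa$ and $q$, the attainable errors are exactly those with

$$\varepsilon_1\ge\rho^{-2q},\qquad \varepsilon_2\ge\rho^{-2q},\qquad \varepsilon_1^2\varepsilon_2\ge\rho^{-5q}.$$

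If $\log\det S$ is replaced by $\mathtt{tr}(S^{-1})$, the last condition becomes $\varepsilon_1\varepsilon_2\ge\rho^{-3q}$ (Theorem 4.1). At high accuracy, the log-likelihood and these two pairs therefore cost $1$, $6/5$, and $4/3$ Lanczos runs, respectively, instead of $2$.

All results concern exact arithmetic and worst-case inputs. Unlike Lanczos, our algorithms must be given the interval $[1,\kappa]$.

**Related works and comparison.** SLQ combines Hutchinson's estimator [16] with Gauss quadrature and goes back to [2]. The analysis of [21] was corrected and refined in [7], and Chebyshev expansions are an alternative [15]. Gaussian process solvers [10, 11] reuse or batch the runs, and preconditioning can make one probe sufficient [8]. To our knowledge, all of these methods give the data vector and each probe their own Krylov sequences.

Our recurrence is the second-order Richardson iteration [12] with a varying right-hand side. For a single starting vector, it is known that $q$ products yield $2q$ Chebyshev moments [14, 22]. Our version for a driven recurrence is an instance of the $2n+1$ rule of perturbation theory [13]. The new step is to drive the recurrence by square roots of power series, so that different vectors receive different functions. The exponent $3/2$ parallels the degree of simultaneous Gauss quadrature for two measures [3]. The construction for $5/3$ uses eigenvectors of a Hankel form, in the spirit of [1].

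Lower bounds for adaptive algorithms are commonly proved by reduction to block Krylov methods [6]; see also [5]. In this way, Dereziński, Epperly, and Meyer [9] showed that a spectral sum is hard to estimate when its function is hard to approximate by polynomials. A bound on the degree cannot distinguish our three problems, because a block Krylov space of depth $q$ solves all of them at the rate $\rho^{-2q}$. We use the same gradual exposure of a random rotation [6, 19], but retain more structure. The observable quantities correspond to pairs of polynomials of degree $2q$, and any two such pairs have a determinant of degree at most $3q$, rather than $4q$. This follows from the classical bound on minors by the McMillan degree [18].

**Outline.** Section 2 states the problems. Section 3 describes the recurrence, and section 4 proves the upper and lower bounds.

## 2. Applications

Every quantity considered here has the form

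$$I(f,h)=\frac1n\left(z^\top f(S)z+\mathtt{tr}(h(S))\right).$$

**2.1. Log-likelihood.** *Problem A* is to estimate $L/n=I(1/x,\log x)$ with tolerance $\varepsilon$. As in [21], the vector $z$ is arbitrary. It need not be a sample from $N(0,S)$, since a likelihood is also evaluated at incorrect parameter values.

**2.2. The two terms separately.** *Problem B* is to estimate $I(1/x,0)$ and $I(0,\log x)$ with tolerances $\varepsilon_1$ and $\varepsilon_2$. These two numbers give the likelihood of every scalar multiple of $S$. Conversely, the likelihoods of $S$ and $2S$ determine both of them.

**2.3. Trace of the inverse.** *Problem C* is to estimate $I(1/x,0)$ and $I(0,1/x)$ with tolerances $\varepsilon_1$ and $\varepsilon_2$. The second quantity is the derivative of the normalized log-determinant with respect to a diagonal shift.

**2.4. The model.** An algorithm is given $n$, $\kappa$, and $z$. It may multiply $S$ by at most $q$ vectors, chosen adaptively and using randomness. It *succeeds in dimension $n$* if it meets all its tolerances with probability at least $2/3$, for every symmetric $S$ with spectrum in $[1,\kappa]$ and every $z$ with $\|z\|^2\le n$. Tolerances are *attainable with $q$ products* if such an algorithm exists in every sufficiently large dimension.

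## 3. A shared recurrence

Throughout, let

$$a=1/\rho,\qquad c=(\sqrt\kappa+1)^2/4,\qquad N=2q,\qquad H_j=\sum_{i=1}^j\frac1i .$$

Let $C_k(x)=T_k\big(\frac{\kappa+1-2x}{\kappa-1}\big)$ be the Chebyshev polynomials on $[1,\kappa]$, and put $X=C_1(S)$. For a function of $x$, the norm $\|\cdot\|$ is the maximum on $[1,\kappa]$. The substitution

$$x(\zeta)=c(1-a\zeta)(1-a/\zeta) \tag{2}$$

maps the unit circle onto $[1,\kappa]$ and turns $C_k$ into $(\zeta^k+\zeta^{-k})/2$. It gives

$$\frac1x=\frac1{\sqrt\kappa}\Big(1+2\sum_{k\ge1}a^kC_k(x)\Big),\qquad \log x=\log c-2\sum_{k\ge1}\frac{a^k}{k}C_k(x). \tag{3}$$

To a real formal power series $F(t)=\sum_jF_jt^j$ we associate the polynomial

$$p_F=F_N+2\sum_{k=1}^NF_{N-k}\,a^kC_k. \tag{4}$$

Thus the first coefficients of $F$ determine the highest Chebyshev coefficients of $p_F$.

Given power series $\alpha,\beta$ and a vector $g$, set $w_{-1}=w_{-2}=0$ and

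$$u_k=\alpha_kz+\beta_kg,\qquad w_k=2aXw_{k-1}-a^2w_{k-2}+u_k\quad(k\ge0). \tag{5}$$

Computing $w_0,\dots,w_q$ takes $q$ products with $S$. Define

$$D(k,l)=w_k^\top w_l-a^2w_{k-1}^\top w_{l-1}+\sum_{i=0}^{k-1}u_{k+l-i}^\top w_i+\sum_{i=0}^{l-1}u_{k+l-i}^\top w_i, \tag{6}$$

and let $s_j=D(\lceil j/2\rceil,\lfloor j/2\rfloor)$ and $s(t)=\sum_js_jt^j$. The numbers $s_0,\dots,s_N$ require no further products.

**LEMMA 3.1.** *For every power series $\varphi$, the coefficient of $t^N$ in $\varphi(t)(1-a^2t^2)s(t)$ equals*

$$z^\top p_{\varphi\alpha^2}(S)z+g^\top p_{\varphi\beta^2}(S)g+2z^\top p_{\varphi\alpha\beta}(S)g. \tag{7}$$

*Proof.* For $l\ge1$,

$$D(k,l)-D(k+1,l-1)=w_k^\top(w_l+a^2w_{l-2}-u_l)-w_{l-1}^\top(w_{k+1}+a^2w_{k-1}-u_{k+1}).$$

This vanishes by (5) and the symmetry of $X$. Hence $s_j=D(j,0)=\sum_{i=0}^ju_{j-i}^\top w_i$. With $u(t)=\alpha(t)z+\beta(t)g$, this says

$$s(t)=u(t)^\top(I-2atX+a^2t^2I)^{-1}u(t).$$

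The result follows from the generating function

$$(1-a^2t^2)(I-2atX+a^2t^2I)^{-1}=I+2\sum_{k\ge1}a^kt^kC_k(S).\qquad\square$$

If $g$ is a Rademacher vector, the last term of (7) has mean zero. We therefore choose $\alpha^2$ and $\beta^2$ to encode the two expansions in (3):

$$\alpha(t)=\kappa^{-1/4}(1-t)^{-1/2},\qquad \beta(t)=\Big(H_{N-1}-\sum_{j=1}^{N-1}\frac{t^j}{N-j}\Big)^{1/2}. \tag{8}$$

The expansion of the logarithm would prescribe the constant term $-1/N$ for $\beta^2$. Replacing it by $H_{N-1}$ makes the square root real, with summable coefficients, and changes only the coefficient of $a^NC_N$.

**Algorithm 1.** Log-likelihood by a shared recurrence.

> **Input:** $S$ with spectrum in $[1,\kappa]$, data $z$, steps $q$, and number of probes $\mathrm{n_v}$.
> **Output:** an estimate $\Gamma$ of $L$.
> Compute the coefficients $\alpha_j,\beta_j$ of (8) for $0\le j\le N$.
> **for** $l=1$ to $\mathrm{n_v}$ **do**
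> 1. Draw a Rademacher vector $g$.
> 2. Compute $w_0,\dots,w_q$ by (5).
> 3. Set $\Gamma_l=s_N-a^2s_{N-2}+n\log c$, using (6).
>
> **end for**
> Return the average $\Gamma$ of the $\Gamma_l$.

**Computational cost.** The algorithm uses $\mathrm{n_v}q$ products with $S$ and $O(\mathrm{n_v}qn+q^2)$ other operations. The sums in (6) involve only the scalars $z^\top w_i$ and $g^\top w_i$, so a constant number of vectors is stored.

## 4. Analysis

The following is the main result. For tolerances in Problems A, B, and C, respectively, put

$$\begin{aligned}
\Lambda_A&=\varepsilon\rho^{2q},\\
\Lambda_B&=\min\{\varepsilon_1\rho^{2q},\ \varepsilon_2\rho^{2q},\ \varepsilon_1^2\varepsilon_2\rho^{5q}\},\\
\Lambda_C&=\min\{\varepsilon_1\rho^{2q},\ \varepsilon_2\rho^{2q},\ \varepsilon_1\varepsilon_2\rho^{3q}\}.
\end{aligned}$$

**THEOREM 4.1.** *There is an absolute constant $C$ such that the following holds in the model of section 2.4, for all $\kappa\ge2$ and $q\ge1$. Consider one of the three problems and the corresponding $\Lambda$.*

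- *If $\Lambda\ge(\kappa q)^C$, the tolerances are attainable with $q$ products.*
- *If $\Lambda\le(\kappa q)^{-C}$, no algorithm with $q$ products succeeds in any dimension $n\ge n_0(\kappa,q)$.*

**COROLLARY 4.2.** *Let all tolerances equal $\varepsilon$, and let $\varepsilon\to0$ with $\kappa\ge2$ and $\log\kappa=o(\log(1/\varepsilon))$. Put $m=\log(1/\varepsilon)/(2\log\rho)$. The least number of products with which the tolerances are attainable is asymptotic to $m$ for Problem A, to $6m/5$ for Problem B, and to $4m/3$ for Problem C.*

We prove the upper bounds first, then describe what an arbitrary algorithm can observe, and finally combine the two.

We write $A\lesssim B$ if $A\le(\kappa q)^CB$ for an absolute constant $C$. Note that $\rho<6$ for $\kappa\ge2$, and that $\log\rho\ge2/\sqrt\kappa$. We will use Markov's inequality and an immediate consequence of it: if $\Psi$ is a polynomial of degree at most $d$, where $d\ge1$, then

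$$\max_{[0,b]}|\Psi'|\le\frac{2d^2}{b}\max_{[0,b]}|\Psi|,\qquad \max_{[0,b]}|\Psi|\le\frac{4d^2}{b}\int_0^b|\Psi|. \tag{9}$$

### 4.1. Bounds for the log-likelihood

**THEOREM 4.3.** *Let $S$ be symmetric with spectrum in $[1,\kappa]$, where $\kappa>1$. Let $n$, $z$, $q$, and $\mathrm{n_v}$ be arbitrary, and put $b=(2H_{2q}+\sqrt\kappa/(2q))\rho^{-2q}$. The output of Algorithm 1 satisfies*

$$|\mathbb E\Gamma-L|\le\|z\|^2\rho^{-2q}+nb,\qquad \operatorname{Var}\Gamma\le\frac{2n(\frac12\log\kappa+b)^2+64H_{2q}\|z\|^2}{\mathrm{n_v}}.$$

*Proof.* Apply Lemma 3.1 with $\varphi=1$, and note that $g^\top g=n$. By (3), (8), and $2a/(1-a)=\sqrt\kappa-1$,

$$\|p_{\alpha^2}-1/x\|\le a^N,\qquad \|p_{\beta^2}+\log c-\log x\|\le2H_Na^N+2\sum_{k>N}\frac{a^k}k\le b.$$

This proves the bound on the bias.

The two random terms in (7) are uncorrelated, because one is even in $g$ and the other is odd. The variance of $g^\top p_{\beta^2}(S)g$ is twice the squared Frobenius norm of the off-diagonal part of $p_{\beta^2}(S)$. Since $p_{\beta^2}$ is within $\frac12\log\kappa+b$ of a constant, this variance is at most $2n(\frac12\log\kappa+b)^2$.

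For the cross term, write $\beta=\sqrt{H_{N-1}}\sqrt{1-\psi}$, where the coefficients of $\psi$ are nonnegative and sum to one. The binomial series gives $\sum_j|\beta_j|\le2\sqrt{H_N}$. The sequences $\alpha_k$ and $a^k$ are positive and decreasing, so for every $i$ the rearrangement inequality gives

$$\sum_{k=0}^ia^k\alpha_{i-k}\le\sum_{k\ge0}a^k\alpha_k=\big(\sqrt\kappa(1-a)\big)^{-1/2}\le1.$$

Hence $\|p_{\alpha\beta}\|\le2\sum_j|\beta_j|\le4\sqrt{H_N}$. The variance of the cross term is therefore $4\|p_{\alpha\beta}(S)z\|^2\le64H_N\|z\|^2$. $\square$

*Remark 1.* Let $\|z\|^2\le n$ and $\kappa\ge2$, and choose $q$ so that the bound on the bias is at most $\varepsilon n/2$, where $\varepsilon<1$. One probe then gives root mean square error at most $\varepsilon n$ as soon as $n\ge C\varepsilon^{-2}(\log^2\kappa+\log q)$.

### 4.2. Bounds for two separate quantities

The series $\varphi$ in Lemma 3.1 can be chosen after the run. We use one choice for each of the two quantities. For a power series $F$, let

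$$|F|_*=\sum_{j=0}^{q-1}|F_j|\rho^j.$$

**LEMMA 4.4.** *Let $F,\tilde F$ be power series whose constant terms are nonzero and of the same sign. For all power series $\varphi,A,B$, a single run of (5), with $q$ products and depending only on $F$ and $\tilde F$, yields an estimate of $I(p_A,p_B)$ with root mean square error at most*

$$2a^{N}\big(|\varphi F-A|_*+|\varphi\tilde F-B|_*\big)+O(n^{-1/2}).$$

*The implied constant is independent of $n$, of $S$, and of $z$ with $\|z\|^2\le n$.*

*Proof.* After changing the signs of $F,\tilde F,\varphi$ if necessary, take $\alpha=\sqrt F$, $\beta=\sqrt{\tilde F}$, and a Rademacher vector $g$. For a fixed polynomial $p$, both $z^\top p(S)g/n$ and $(g^\top p(S)g-\mathtt{tr}(p(S)))/n$ have root mean square $O(n^{-1/2})$. Lemma 3.1 therefore gives $I(p_{\varphi F},p_{\varphi\tilde F})$ to that accuracy.

Since $\alpha_0\beta_0\ne0$, we have $w_k=r_k(S)z+\tilde r_k(S)g$ for polynomials $r_k,\tilde r_k$ of exact degree $k$. Linear combinations of $z^\top w_k$ and $g^\top w_k$, for $k\le q$, thus give $I(r,\tilde r)$ to the same accuracy for any $r,\tilde r$ of degree at most $q$.

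Use these to cancel the Chebyshev terms of degree at most $q$ in $p_{\varphi F-A}$ and $p_{\varphi\tilde F-B}$. By (4), the remaining terms have norms at most $2a^N|\varphi F-A|_*$ and $2a^N|\varphi\tilde F-B|_*$. $\square$

**PROPOSITION 4.5.** *Let $0\le k\le q$, and let $P,R$ be polynomials of degrees at most $2q-k$ and $q+k$. Any positive tolerances for $I(P,0)$ and $I(0,R)$ are attainable with $q$ products.*

*Proof.* Write $P=p_A$ with $A$ divisible by $t^k$, and $R=p_B$ with $B$ divisible by $t^{q-k}$. Take $F=t^k+\eta^2$ and $\tilde F=\eta$, where $\eta>0$.

For $\varphi=A/t^k$, we have $\varphi F-A=\eta^2\varphi$ and $\varphi\tilde F=\eta\varphi$. For $\varphi=B/\eta$, we have $\varphi\tilde F=B$ and $|\varphi F|_*=\eta|B|_*$, because $t^kB$ is divisible by $t^q$. Apply Lemma 4.4 with $\eta$ small. $\square$

The two degrees add up to $3q$, compared with $2q$ for separate runs. For the logarithm one can do better. Its coefficients $1/k$ are moments of Lebesgue measure on $[0,1]$, and they are nearly annihilated by the following polynomial.

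**LEMMA 4.6.** *For $a^{q/2}\le\delta\le1$, there is a real polynomial $e(t)=\sum_ie_it^i$ of degree at most $2q$ with $e(1)=1$ and*

$$\sum_i|e_i|\rho^i\lesssim\frac1\delta,\qquad \int_0^1t^qe^2\,dt\le1,\qquad \Big|\int_0^1t^{q+k}e\,dt\Big|\lesssim\delta\rho^k\quad(0\le k\le q).$$

*Proof.* Consider the inner products

$$\langle e,\psi\rangle_q=\int_0^1t^qe\psi\,dt,\qquad \langle e,\psi\rangle_\rho=\sum_i\rho^{2i}e_i\psi_i.$$

For $1\le j\le q$, let $\lambda_j$ be the $j$th largest eigenvalue of the first with respect to the second, on polynomials of degree at most $q+j$. Constants show that $\lambda_1\ge1/(q+1)$. On the subspace of polynomials divisible by $t^{j-1}$, we have $|e(t)|\le a^{j-1}\sqrt{q+2}\,\|e\|_\rho$ for $t\in[0,1]$. The min-max principle gives $\lambda_j\le2a^{2j-2}$.

We claim that $\lambda_j\lesssim\lambda_{j+1}$ for $j<q$. Let $V$ be a $j$-dimensional space of polynomials of degree at most $q+j$ on which $\|e\|_q^2\ge\lambda_j\|e\|_\rho^2$. The polynomials $\psi=\omega+(t-1)e$, with $\omega\in\mathbb R$ and $e\in V$, form a space of dimension $j+1$ and have degree at most $q+j+1$.

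By (9), $t^q\psi^2\lesssim\|\psi\|_q^2$ on $[0,1]$. In particular, $|\omega|=|\psi(1)|\lesssim\|\psi\|_q$. The polynomial $\Psi=t^q(\psi-\omega)^2$ has a double zero at $1$, so two applications of Markov's inequality give

$$t^qe^2=\frac{\Psi}{(1-t)^2}\le\tfrac12\max_{[0,1]}|\Psi''|\lesssim\|\psi\|_q^2.$$

Consequently,

$$\|\psi\|_\rho\le|\omega|+(1+\rho)\lambda_j^{-1/2}\|e\|_q\lesssim\lambda_j^{-1/2}\|\psi\|_q,$$

which proves the claim.

Since $\lambda_q\le72\delta^2$, there is a first $j$ with $\lambda_j\le72\delta^2$. By the claim and the bound on $\lambda_1$, the eigenvalue $\lambda=\lambda_j$ satisfies $\delta^2\lesssim\lambda\le72\delta^2$. Let $e$ be a corresponding eigenvector, so that $\langle e,\psi\rangle_q=\lambda\langle e,\psi\rangle_\rho$ whenever $\deg\psi\le q+j$. The choice $\psi=(q+1)e+2te'$ gives

$$e(1)^2=\int_0^1(t^{q+1}e^2)'\,dt=\lambda\sum_i(q+1+2i)\rho^{2i}e_i^2\ge\lambda\|e\|_\rho^2.$$

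Normalize $e(1)=1$. Then $\|e\|_q^2=\lambda\|e\|_\rho^2\le1$, which gives the first two bounds. The choice $\psi=t^k$ gives $|\langle e,t^k\rangle_q|=\lambda\rho^{2k}|e_k|\le\sqrt\lambda\,\rho^k$. $\square$

**PROPOSITION 4.7.** *For $\kappa\ge2$ and $a^{q/2}\le\delta\le1$, some tolerances $\varepsilon_1\lesssim a^{2q}/\delta$ and $\varepsilon_2\lesssim a^q\delta^2$ are attainable in Problem B with $q$ products.*

*Proof.* Let

$$A=\frac{\kappa^{-1/2}}{1-t},\qquad B=t^N\log c-\sum_{j=0}^{N-1}\frac{t^j}{N-j}.$$

By (3), $\|p_A-1/x\|\lesssim a^N$ and $\|p_B-\log x\|\lesssim a^N$. Take $e$ from Lemma 4.6, and apply Lemma 4.4 with $F=e$ and $\tilde F=\pm(1-t)/\delta$, where the sign is that of $e_0$. If $e_0=0$, add an arbitrarily small positive constant to $F$ and use the plus sign. The bounds below are continuous in $F$.

*The quadratic form.* Take $\varphi=A$. The $j$th coefficient of $\varphi F-A$ is $-\kappa^{-1/2}\sum_{i>j}e_i$, and $\varphi\tilde F=\pm\kappa^{-1/2}/\delta$. Thus $|\varphi F-A|_*+|\varphi\tilde F|_*\lesssim1/\delta$, which gives the bound on $\varepsilon_1$.

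*The log-determinant.* Put

$$\gamma=\sum_ie_iH_{q+i}=\int_0^1\frac{1-t^qe(t)}{1-t}\,dt,\qquad \Phi(t)=\sum_{j=0}^{N-1}(H_{N-1-j}-\gamma)t^j.$$

By Lemma 4.6 and (9), $|(t^qe)'|\lesssim1$ on $[0,1]$, so $|\gamma|\lesssim1$.

Take $\varphi=\pm\delta\Phi$. The coefficients of $\varphi\tilde F=(1-t)\Phi$ agree with those of $B$ for $1\le j<q$. Hence $|\varphi\tilde F-B|_*=|H_N-\gamma|\lesssim1$. For $j<q$, the definition of $\gamma$ and $e(1)=1$ give

$$(e\Phi)_j=\sum_{i\le j}e_i(H_{N-1-j+i}-\gamma)=\sum_{k=0}^{q-2-j}\int_0^1t^{q+k}e\,dt-\sum_{i>j}e_i(H_{N-1-j+i}-\gamma).$$

By Lemma 4.6, $\rho^j|(e\Phi)_j|\lesssim\delta\rho^q+1/\delta$. Therefore $|\varphi F|_*\lesssim\delta^2\rho^q+1$, and we obtain $\varepsilon_2\lesssim a^q\delta^2+a^{2q}\le2a^q\delta^2$. $\square$

### 4.3. What $q$ products can reveal

We work with vectors of polynomials $v=(v^{(0)},\dots,v^{(q)})\in\mathbb R[x]^{q+1}$. Coordinate $0$ will act on the data vector, and the other coordinates on random vectors.

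Call a space $W$ *admissible* if $W=W_q$, where $W_0=\mathbb R^{q+1}$ consists of the constant vectors and

$$W_j=W_{j-1}+\operatorname{span}\{xv_j\},\qquad v_j\in W_{j-1}. \tag{10}$$

Let $\mathcal S(W)$ be the linear span of the pairs of polynomials

$$v*y=\Big(v^{(0)}y^{(0)},\ \sum_{l=1}^qv^{(l)}y^{(l)}\Big),\qquad v,y\in W.$$

**LEMMA 4.8.** *If $W$ is admissible and $(P_1,R_1),(P_2,R_2)\in\mathcal S(W)$, then all four polynomials have degree at most $2q$, and*

$$\deg(P_1R_2-P_2R_1)\le3q.$$

*Proof.* Let $Y=[xv_1,\dots,xv_q]$. By (10), $Y=x(B+YJ)$ for constant matrices $B$ and $J$, with $J$ strictly upper triangular. Hence $Y=xB(I-xJ)^{-1}$.

A square matrix formed from some coordinates of some elements of $W$ therefore has the form $B_0+xB_1(I-xJ)^{-1}B_2$, with constant $B_i$. Since $\det(I-xJ)=1$, its determinant equals

$$\det\begin{pmatrix}I-xJ&B_2\\-xB_1&B_0\end{pmatrix}.$$

Only $q$ columns depend on $x$, so this has degree at most $q$. In particular, all coordinates and all $2\times2$ minors of elements of $W$ have degree at most $q$.

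By bilinearity, it suffices to treat $(P_1,R_1)=v*y$ and $(P_2,R_2)=\tilde v*\tilde y$. In that case, $P_1R_2-P_2R_1$ is the sum over $l\ge1$ of

$$\big(v^{(0)}\tilde v^{(l)}-\tilde v^{(0)}v^{(l)}\big)\,y^{(0)}\tilde y^{(l)}+\tilde v^{(0)}v^{(l)}\,\big(y^{(0)}\tilde y^{(l)}-\tilde y^{(0)}y^{(l)}\big).$$

Each term is a product of one minor and two coordinates. $\square$

**LEMMA 4.9.** *Let $I(f_j,h_j)$ be the one or two targets of Problem A, B, or C, with tolerances $\varepsilon_j$. Suppose that an algorithm with $q$ products succeeds in a dimension $n\ge n_0(\kappa,q)$. Then there are an admissible $W$ and pairs $(P_j,R_j)\in\mathcal S(W)$ such that*

$$d_j:=\max\{\|P_j-f_j\|,\|R_j-h_j\|\}\quad\text{satisfies}\quad a^{2q}\lesssim d_j\lesssim\varepsilon_j .$$

*Proof.* **Step 1: the inputs.** Put $\tau=a^{2q+1}/(\sqrt\kappa(2q+1))$. The coefficients of $C_{2q+1}$ in (3) show that $1/x$ and $\log x$ are at distance at least $\tau$ from every polynomial of degree at most $2q$.

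Let $M>2q$ be the least integer with $16\sqrt\kappa\,a^M\le\tau$, and let $x_1,\dots,x_M$ be the zeros of $C_M$. Put $\sigma=1/(1000q\sqrt M)$. Then $M\lesssim1$ and $1/\sigma\lesssim1$.

Let $\theta=(\theta',\theta'')$ be a standard Gaussian vector in the subspace of $\mathbb R^M\times\mathbb R^M$ where each part sums to zero. Set

$$\mu_i=(1+\sigma\theta_i')/M,\qquad \nu_i=(1+\sigma\theta_i'')/M.$$

The event $\mathcal E=\{\|\theta\|^2\le200M\}$ has probability at least $0.99$. On $\mathcal E$, all these weights are positive.

On this event, choose integers $n_i$ with $|n_i-n\nu_i|\le1$ and $\sum_in_i=n$. Let $S_0$ be diagonal, with a block $x_iI_{n_i}$ for each $i$. Let $z_0$ equal $\sqrt{n\mu_i}$ in the first coordinate of block $i$ and zero elsewhere. The input is $S=US_0U^\top$ and $z=Uz_0$, where $U$ is a Haar orthogonal matrix. Then $\|z\|^2=n$, and

$$I(f_j,h_j)=\sum_i\big(\mu_if_j(x_i)+\nu_ih_j(x_i)\big)+O(1/n). \tag{11}$$

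**Step 2: simulation by inner products.** Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\mathbb R^n$. For $v\in\mathbb R[x]^{q+1}$, write

$$[v]=v^{(0)}(S_0)z_0+\sum_{l=1}^qv^{(l)}(S_0)g_l.$$

Let $nG_i$ be the Gram matrix of the restrictions of $z_0,g_1,\dots,g_q$ to block $i$. Then

$$\frac1n[v]^\top[y]=\sum_iv(x_i)^\top G_i\,y(x_i). \tag{12}$$

We simulate the algorithm by a procedure that builds a chain (10) adaptively and uses only independent randomness and the numbers (12) for $v,y$ in the current space.

The procedure exposes $U$ on a growing subspace $K$, spanned by vectors $[v]$ with known $v$. Conditionally on everything exposed, the restriction of $U$ to $K^\perp$ is a uniformly random isometry onto $(UK)^\perp$. Initially $K=\operatorname{span}\{z_0\}$, and $z$ is drawn uniformly from the sphere of radius $\sqrt n$.

Let $\xi$ be the $j$th query. Choose a unit vector $u\perp UK$ with $\xi\in UK+\operatorname{span}\{u\}$. The vector $U^\top u$ is uniform on the unit sphere of $K^\perp$. We realize it as the normalized projection of the unused vector $g_j$ onto $K^\perp$, and add it to $K$. Now $U^\top\xi=[v_j]$ for some $v_j\in W_{j-1}$ that can be computed from (12).

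The required answer is $U[xv_j]$. The numbers (12) on $W_j$ determine the component of $[xv_j]$ in $K$ and the length of its component in $K^\perp$. If the latter is nonzero, we add it to $K$ and draw the direction of its image uniformly from the orthogonal complement of the previous $UK$. This produces the answer with the correct distribution. The construction is possible whenever $n>2q+1$.

We extend the procedure to arbitrary symmetric matrices $G_i$. If one of its operations is undefined, it takes all remaining $v_j$ to be zero and outputs zero.

**Step 3: the fluctuations carry little information.** Write

$$G_i=\operatorname{diag}(\mu_i,\nu_i,\dots,\nu_i)+n^{-1/2}\,\Xi_i, \tag{13}$$

and fix $\theta\in\mathcal E$. The $(0,0)$ entry of $\Xi_i$ is zero. The rest of its first column is $\sqrt{\mu_i}\,\chi$ with $\chi\sim N(0,I_q)$. The remaining block is $(\chi\chi^\top+Z-n\nu_iI)/\sqrt n$, where $Z$ is an independent Wishart matrix with $n_i-1$ degrees of freedom.

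We use the following fact [4, 17]. If $Z$ is a standard Wishart matrix of fixed order with $k$ degrees of freedom, then $(Z-kI)/\sqrt k$ converges in total variation, as $k\to\infty$, to a symmetric matrix with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ off it.

The shift $(\chi\chi^\top+(n_i-1-n\nu_i)I)/\sqrt n$ tends to zero, and translations and dilations are continuous in $L^1$. Hence $\Xi=(\Xi_i)$ converges in total variation to a collection of independent centered Gaussian entries, with variances $\mu_i$, $\nu_i$, or $2\nu_i$.

Now replace $\mu_i$ and $\nu_i$ by $1/M$ in these variances. Each coordinate of $\theta$ affects at most $q^2$ entries. The relative entropy of $N(0,1+r)$ with respect to $N(0,1)$ is at most $r^2/2$ for $|r|\le1/2$. By Pinsker's inequality, the replacement costs at most $q\sigma\|\theta\|/2<0.01$ in total variation.

Consider the experiment in which (13) holds with $\theta$ unrestricted and with $\Xi$ drawn from this last Gaussian law, independently of $\theta$. By dominated convergence, the procedure estimates the sums in (11) within $\varepsilon_j+O(1/n)$ with probability at least

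$$0.99\cdot\tfrac23-0.01-o(1)>\tfrac12 .$$

The $o(1)$ term does not depend on the algorithm or on its tolerances.

**Step 4: Gaussian conditioning.** In this experiment, condition on $\Xi$ and on the procedure's own randomness. Identify a pair of functions with the vector of its $2M$ values at the nodes. Each observation (12) is then a known constant plus $(\sigma/M)\langle\theta,v*y\rangle$.

Condition successively on these observations, for all pairs from a spanning set of $W$. Each functional is determined by the earlier observations. Thus $\theta$ remains Gaussian, and its final covariance is the orthogonal projector onto $\mathcal S(W)^\perp$. Here we use that $\mathcal S(W)$ contains $(1,0)$ and $(0,1)$, which account for the two initial constraints.

The $j$th sum in (11) therefore has conditional standard deviation $\sigma\ell_j/M$, where $\ell_j$ is the Euclidean distance from $(f_j,h_j)$ to $\mathcal S(W)$ at the nodes. A Gaussian variable with standard deviation greater than $2r$ lies in a given interval of radius $r$ with probability less than $1/2$. By Step 3, some admissible $W$ must satisfy

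$$\ell_j\le\frac{2M}{\sigma}\big(\varepsilon_j+O(1/n)\big)\qquad\text{for every }j.$$

Let $(P_j,R_j)\in\mathcal S(W)$ attain these distances.

By discrete orthogonality, a polynomial of degree less than $M$ has maximum norm at most $\sqrt2$ times the Euclidean norm of its values at the nodes. By aliasing [20] and (3), interpolation of $1/x$ or $\log x$ at the nodes has error at most $4\sqrt\kappa\,a^M\le\tau/4$. For $n\ge n_0(\kappa,q)$, it follows that

$$\tau\le d_j\le\frac{2\sqrt2M}{\sigma}\,\varepsilon_j+\frac\tau2 .$$

Hence $\tau\le d_j\le4\sqrt2M\varepsilon_j/\sigma$. $\square$

### 4.4. Proof of the main result

*Upper bounds.* Problem A follows from Theorem 4.3 with one probe.

Let $K$ be a power of $\kappa q$ that exceeds the implied factors in Proposition 4.7 and in the truncation errors of (3), and suppose that $\Lambda\ge K^3$.

For Problem B, take $\delta=\max\{a^{q/2},Ka^{2q}/\varepsilon_1\}\le1$. Then $Ka^{2q}/\delta\le\varepsilon_1$, and

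$$Ka^q\delta^2=\max\{Ka^{2q},K^3a^{5q}/\varepsilon_1^2\}\le\varepsilon_2.$$

For Problem C, take the largest integer $k\in[0,q]$ with $Ka^{2q-k}\le\varepsilon_1$. We claim that $Ka^{q+k}\le\varepsilon_2$. This is immediate if $k=q$. Otherwise $\varepsilon_1<Ka^{2q-k-1}$, so $\varepsilon_2\ge K^2a^{q+k+1}$, and we may assume $K\ge6$. Apply Proposition 4.5 to the truncations of $1/x$ of degrees $2q-k$ and $q+k$.

*Lower bounds.* Suppose that an algorithm succeeds in a dimension $n\ge n_0(\kappa,q)$. Lemma 4.9 gives $a^{2q}\lesssim\varepsilon_j$ for every tolerance, which settles Problem A. For the other two problems, take the pairs from that lemma and put

$$\Delta=P_1R_2-P_2R_1,\qquad r=1-xP_1.$$

Then $\deg\Delta\le3q$ by Lemma 4.8. Also $\deg r\le2q+1$, $r(0)=1$, and $\|r\|\le\kappa d_1$.

In Problem C, consider

$$\Pi=r\,(1-xR_2)-x^2P_2R_1=1-xP_1-xR_2+x^2\Delta.$$

The first expression gives $\|\Pi\|\le2\kappa^2d_1d_2$. The second gives $\deg\Pi\le3q+2$ and $\Pi(0)=1$. Bernstein's growth bound $|\Pi(0)|\le\rho^{\deg\Pi}\|\Pi\|$ now yields

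$$a^{3q}\lesssim d_1d_2\lesssim\varepsilon_1\varepsilon_2.$$

In Problem B, consider instead

$$\Pi=rR_2+xP_2R_1=R_2-x\Delta.$$

Here $\deg\Pi\le3q+1$ and $\|r\log x-\Pi\|\le2\kappa d_1d_2$. With the substitution (2), define

$$E(\zeta)=\zeta^{2q+1}r(x(\zeta)).$$

This is a real polynomial of degree at most $4q+2$. It is bounded by $\kappa d_1$ on the unit circle, and $E(a)=a^{2q+1}$ because $x(a)=0$.

Multiply $r\log x-\Pi$ by $\zeta^{3q+2}E(\zeta)$ and average over the unit circle. The term containing $\Pi$ becomes a polynomial in $\zeta$ that vanishes at zero, so its average is zero. The other term is $\zeta^{q+1}E(\zeta)^2\log x(\zeta)$. By (3), the average of $\zeta^k\log x(\zeta)$ for $k\ge1$ is $-a^k/k=-\int_0^a\zeta^{k-1}d\zeta$. Therefore

$$\int_0^a\zeta^qE(\zeta)^2\,d\zeta\le2\kappa^2d_1^2d_2.$$

The integrand is nonnegative, has degree at most $9q+4$, and equals $a^{5q+2}$ at $\zeta=a$. By (9),

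$$\frac{a^{5q+3}}{8\kappa^2(9q+4)^2}\le d_1^2d_2\lesssim\varepsilon_1^2\varepsilon_2.$$

In all three problems we have shown $1\lesssim\Lambda$. This proves Theorem 4.1. $\square$

For Corollary 4.2, note that $\log(\kappa q)=o(\log(1/\varepsilon))$ when $q=O(m)$. Polynomial factors therefore do not affect the leading term. The thresholds are given by $\varepsilon=\rho^{-2q}$, $\varepsilon^3=\rho^{-5q}$, and $\varepsilon^2=\rho^{-3q}$.

**Comparison of bounds.** Table 1 summarizes the results for equal tolerances in high dimension. Errors are stated up to polynomial factors, and costs in the regime of Corollary 4.2.

**Table 1.** *Worst-case error with $q$ products, and cost for tolerance $\varepsilon$.*

| Quantities | Error, separate runs | Optimal error | Cost, separate runs | Optimal cost |
|---|---|---|---|---|
| $z^\top S^{-1}z+\log\det S$ | $\rho^{-q}$ | $\rho^{-2q}$ | $2m$ | $m$ |
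| $z^\top S^{-1}z$ and $\log\det S$ | $\rho^{-q}$ | $\rho^{-5q/3}$ | $2m$ | $6m/5$ |
| $z^\top S^{-1}z$ and $\mathtt{tr}(S^{-1})$ | $\rho^{-q}$ | $\rho^{-3q/2}$ | $2m$ | $4m/3$ |

## 5. Conclusions

In high dimension, the convergence exponent that SLQ guarantees for the Gaussian log-likelihood can be doubled, and no adaptive randomized algorithm improves it further. At high accuracy, recovering the two terms separately costs one fifth more than recovering their sum.

Algorithm 1 has explicit guarantees in every dimension. The constructions for Problems B and C are existence results: we have not bounded the dimension they require. We also report no numerical experiments and have not analyzed rounding errors. It remains open whether a shared run can adapt to an unknown spectrum as Lanczos does.
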